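# Asymptotic Uncertainty of False Discovery Proportion for Dependent $t$-Tests with Sparse Signals and Vanishing Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation among test statistics can greatly change the variability of the false discovery proportion (FDP). For weakly dependent $t$-tests, Mei and Jiang (2022) obtained an asymptotic expansion of FDP and a formula for its variance. However, their theorem requires a fixed threshold, a positive fraction of signals, and three further conditions on the correlations. In this paper we establish the expansion for arbitrarily sparse signals and arbitrarily small thresholds. It holds to every order and in every moment, with an optimal exponent in the error bound. For a fixed sample size $n$, the expected number of discoveries $\lambda$ may diverge arbitrarily slowly. We also find where the expansion breaks down. When the correlations are bounded away from $\pm1$ and the problem is nondegenerate, weak dependence guarantees the variance formula at threshold $t$ if and only if $\min\{n,\log(1/t)\}=o(\log\lambda)$. The main tool is a moment inequality for the number of discoveries that holds for every correlation matrix.

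## 1 Introduction

Large-scale multiple testing is usually assessed through the false discovery proportion (FDP) and its mean, the false discovery rate (Benjamini and Hochberg, 1995). When the tests are correlated, the mean can be a poor summary of FDP (Owen, 2005; Efron, 2007; Schwartzman and Lin, 2011).

Fan et al. (2012) and Fan and Han (2017) showed how to reduce arbitrary dependence to weak dependence, under which FDP has the same limit as for independent tests. Its fluctuations still depend on the correlations. Delattre and Roquain (2016) and Kluger and Owen (2021) proved central limit theorems for the Benjamini–Hochberg FDP under particular dependence conditions. The works closest to ours are Mei, Yu and Jiang (2022) for $z$-tests and Mei and Jiang (2022) for $t$-tests. They expand FDP at a fixed threshold and derive its asymptotic variance.

With sparse signals, FDP at a fixed threshold tends to one, so a useful threshold must tend to zero. Dependent $t$-tests at such thresholds were studied by Hall and Wang (2010) and Liu and Shao (2014). These authors allow non-normal data, but they need the sample size to grow faster than the logarithm of the number of tests, and they do not derive the variance of FDP.

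In this article we prove the expansion and the variance formula with the threshold, the signals and the sample size all free to vary. We then show that our restriction on the sample size and the threshold cannot be relaxed. All proofs are in the appendices.

## 2 Existing Results

Let $\mathbf X_1,\dots,\mathbf X_n$, $n\ge2$, be independent $N_p(\boldsymbol\mu,\boldsymbol\Sigma)$ vectors. Since $t$-statistics are scale invariant, we take $\boldsymbol\Sigma=(\sigma_{jk})$ to be a correlation matrix, possibly singular. The sets $\mathcal H_0=\{j:\mu_j=0\}$ and $\mathcal H_1=\{j:\mu_j\neq0\}$ have sizes $p_0$ and $p_1$.

Let $T_j=\sqrt n\bar X_j/\hat\sigma_j$. For a threshold $t\in(0,1)$, let $q$ be the upper $t/2$ quantile of Student's distribution with $n-1$ degrees of freedom. The $j$th test is $t_j=1(|T_j|>q)$, with rejection probability $\xi_j\ge t$. Put
$$V=\sum_{j\in\mathcal H_0}t_j,\qquad S=\sum_{j\in\mathcal H_1}t_j,\qquad R=V+S,\qquad \mathrm{FDP}(t)=V/R,$$
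with $0/0=0$. Write $\lambda_0=E(V)=p_0t$, $\lambda_1=E(S)$ and $\lambda=E(R)$. The linear term of FDP is
$$m=(\lambda_1V-\lambda_0S)/\lambda^2 .$$

Weak dependence in the sense of Fan et al. (2012) means that
$$p^{-2}\sum_{j,k}|\sigma_{jk}|=O(p^{-\delta})\quad\text{for some }\delta>0. \tag{1}$$
Theorem 2 of Mei and Jiang (2022) states that, for fixed $t$,
$$\mathrm{FDP}(t)=\lambda_0/\lambda+m+r,\qquad E(r^2)=o\{\mathrm{Var}(m)\}. \tag{2}$$
Besides (1), it assumes $\limsup\lambda_0/\lambda_1<1$, two inequalities comparing sums of $\sigma_{jk}^2$ within and between $\mathcal H_0$ and $\mathcal H_1$, and
$$\sum_{j\ne k}\sigma_{jk}^4=o\Big(\sum_{j\ne k;\,j,k\in\mathcal H_0}\sigma_{jk}^2+p_0\Big).$$
The condition on $\lambda_0/\lambda_1$ forces $p_1/p\ge t/(1+t)$ for large $p$, which excludes sparse signals. The last condition fails even for a first-order autoregression with a fixed nonzero coefficient.

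## 3 Asymptotic Uncertainty of FDP at Arbitrary Thresholds

### 3.1 Theoretical results

Write $\|\cdot\|_a$ for the $L^a$ norm. For a freely chosen $\rho\in[0,1)$, define
$$Q=\sum_{j,k}\xi_j\xi_k|\sigma_{jk}|,\qquad N_\rho=\max_j\#\{k:|\sigma_{jk}|>\rho\},\qquad L=\min\{n,\log(e/t)\}.$$
The ratio $Q/\lambda^2$ is the average absolute correlation when each test is weighted by its rejection probability. For fixed $t$ it has the same order as the left side of (1). We have $N_\rho=1$ when no off-diagonal correlation exceeds $\rho$ in absolute value.

Our first result is a finite-sample inequality.

**Theorem 1.** *Let $d\ge2$ be an even integer and $\bar\rho\in(0,1)$. There is a constant $C=C(d,\bar\rho)$ such that, for all $n,p,t,\boldsymbol\mu,\boldsymbol\Sigma$ and all $\rho\in[0,\bar\rho]$,*
$$\|R-\lambda\|_d\le CL^C\min\Big\{e^{C\rho L}\big(Q+N_\rho\lambda+N_\rho^2\big)^{1/2},\ Q^{1/2}/t\Big\}. \tag{3}$$

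Moment bounds for sums of functions of Gaussian vectors go back to Taqqu (1977); see also Bardet and Surgailis (2013) and Milesis and Zheng (2026). Those bounds involve row sums of powers of the correlations. For null tests with bounded row sums, the last paper gives the order $p^{1/2}t^{1/d}$. Small thresholds call for the order $(pt)^{1/2}$, which (3) can deliver even when the row sums are far larger than $\lambda$.

From now on $n,p,t,\boldsymbol\mu,\boldsymbol\Sigma$ and $\rho$ may all vary along a sequence, with $\rho\le\bar\rho$ for a fixed $\bar\rho<1$. Our main result is the following.

**Theorem 2.** *Assume that $\lambda\to\infty$ and that, for some constants $\delta,\kappa>0$,*
$$Q=O(\lambda^{2-\delta}),\tag{C1}$$
$$N_\rho=O(\lambda^{1-\delta}),\tag{C2}$$
$$\rho L+\log L=o(\log\lambda),\tag{C3}$$
$$\mathrm{Var}(m)\ge\lambda^{-\kappa}.\tag{C4}$$
*Then, for every fixed integer $k\ge1$ and every fixed $a\in[2,\infty)$,*
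$$\mathrm{FDP}(t)=\frac{\lambda_0}{\lambda}+m\sum_{i=0}^{k-1}\Big(1-\frac R\lambda\Big)^i+r_k,\qquad \|r_k\|_a\le\lambda^{-k\delta/2+o(1)}\|m\|_a. \tag{4}$$
*In particular, (2) holds with $E(r^2)\le\lambda^{-\delta+o(1)}\mathrm{Var}(m)$. Moreover:*

*(a) If $t=\lambda^{-o(1)}$, then (C2) and (C3) can be omitted.*

*(b) There is $c_0=c_0(\delta,\kappa,\bar\rho)>0$ such that (2) still holds when (C3) is relaxed to $\rho L+\log L\le c_0\log\lambda$.*

Condition (C1) is weak dependence, measured on the scale of the number of discoveries. Condition (C2) prevents one cluster of highly correlated tests from dominating the discoveries. Condition (C3) is automatic for bounded $n$, however small $t$ is. It also holds for arbitrary $n$ if $\rho\to0$ and $t\ge\lambda^{-O(1)}$. Condition (C4) only excludes degenerate problems, and we verify it in Section 3.2. It adds nothing to the assumptions of Mei and Jiang, whose proof derives the bound $\mathrm{Var}(m)\gtrsim p_0/p^2$ from their conditions.

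The expansion gives the asymptotic variance together with a rate.

**Corollary 1.** *Whenever (4) holds,*
$$\left|\frac{\mathrm{Var}\{\mathrm{FDP}(t)\}}{V_1(t)+V_2(t)}-1\right|\le\lambda^{-\delta/2+o(1)},$$
*where*
$$\lambda^4V_1(t)=\lambda_1^2\,p_0t(1-t)+\lambda_0^2\sum_{j\in\mathcal H_1}\xi_j(1-\xi_j),$$
$$\lambda^4V_2(t)=\lambda_1^2\sum_{\substack{j\ne k\\ j,k\in\mathcal H_0}}\mathrm{Cov}(t_j,t_k)-2\lambda_0\lambda_1\sum_{\substack{j\in\mathcal H_0\\ k\in\mathcal H_1}}\mathrm{Cov}(t_j,t_k)+\lambda_0^2\sum_{\substack{j\ne k\\ j,k\in\mathcal H_1}}\mathrm{Cov}(t_j,t_k).$$

Mei and Jiang write $p_1\bar\xi(1-\bar\xi)$, with $\bar\xi=\lambda_1/p_1$, in place of the sum in $V_1(t)$. The two agree only when all alternatives have equal power.

### 3.2 Bounding the asymptotic variance from below

The two terms of $m$ have opposite signs and could cancel. The next result rules this out in two ways. The first places no restriction on $\boldsymbol\Sigma$, and the second allows $\lambda$ to grow slowly.

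**Proposition 1.** *Let $\lambda\to\infty$, $\limsup t<1$ and $\lambda_0\ge\lambda^{-O(1)}$. Then (C4) holds for some $\kappa$ in each of the following cases.*

*(i) $np\le\lambda^{O(1)}$ and $\sum_{j\in\mathcal H_1}(\xi_j-t)\ge\lambda^{-O(1)}$.*

*(ii) $\lambda_1\ge\lambda^{-O(1)}$, (C3) holds, and $|\sigma_{jk}|\le\rho$ for all $j\in\mathcal H_0$ and $k\in\mathcal H_1$.*

**Corollary 2.** *The expansion (4) and the conclusion of Corollary 1 hold in each of the following settings.*

*(a) (Any threshold.) We have $\lambda\to\infty$, $n=o(\log\lambda)$, $\limsup t<1$ and $\min(\lambda_0,\lambda_1)\ge\lambda^{-O(1)}$. The correlations satisfy $\max_{j\ne k}|\sigma_{jk}|\le\bar\rho$ and (C1) with $\delta\le1$.*

*(b) (Fixed threshold.) The threshold $t$ is fixed, (1) holds, $n\le p^{O(1)}$, $p_0\ge1$, and some alternative has $\xi_j-t\ge p^{-O(1)}$.*

To illustrate (a), take $n=5$, about $\log\log p$ independent signals with power $1/2$, and $t=p_1/p$. Let the nulls be independent of the signals and form independent blocks of size about $p^{0.99}$, with correlation $0.99$ inside each block. Then (4) holds with $\delta=1$, the rate for independent tests.

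## 4 Sharpness of the Conditions

In this section sequences are indexed by an integer $M\to\infty$.

**Theorem 3.**

*(a) Let $n,t,\rho$ be any sequences with $\rho L\to\infty$ and $\liminf(\rho L+\log L)/\log M>0$. There are $p,\boldsymbol\mu,\boldsymbol\Sigma$ with $\lambda\sim3M$ and $N_\rho=1$, satisfying (C1), (C2) and (C4) for $\kappa=1$ and some $\delta>0$, such that*
$$\mathrm{Var}\{\mathrm{FDP}(t)\}/\mathrm{Var}(m)\to0. \tag{5}$$
*One can take $\delta=1$ if $\rho L\ge C_*\log M$, where $C_*$ is an absolute constant.*

*(b) The expansion (2) can fail if either (C2) or (C4) is dropped from Theorem 2, even for $n=2$.*

*(c) For each $\delta\in(0,1]$, there is a sequence satisfying (C1)–(C4) with $\|r_k\|_a\ge c_{k,a}\lambda^{-k\delta/2}\|m\|_a$ for all $k\geq1$ and $a\geq2$, where $c_{k,a}>0$.*

Fix $\rho\in(0,1)$. By Theorems 2 and 3(a), conditions (C1), (C2) and (C4) guarantee the variance formula for every $\delta>0$ if and only if
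$$\min\{n,\log(1/t)\}=o(\log\lambda).$$
For a single $\delta\le1$ and $\kappa\geq1$, Theorem 2(b) and the last claim of Theorem 3(a) locate the transition at $L\asymp\log\lambda$. At polynomially small thresholds, weak dependence therefore suffices for small samples and does not suffice for large ones.

The reason is that in a small sample, an extreme $t$-statistic typically comes from a small $\hat\sigma_j$. This changes the rejection probabilities of correlated tests only by a bounded factor. Zholud (2014) describes a related stability of the tail of a single $t$-statistic.

## 5 Discussion

We have extended the expansion of Mei and Jiang to sparse signals and vanishing thresholds, and determined its rate and its range of validity.

The proofs of Theorems 1 and 2 use only the representation (6), the inequality (7) and the bound $\xi_j\ge t$. They therefore also cover two-sample $t$-tests, and $t$- and $F$-tests in normal linear models with a common design. If $L$ is replaced by $\log(e/t)$, then (7) is not needed, and $z$-tests are covered too.

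We have not determined the exact constant in the window $\rho L\asymp\log\lambda$. Data-dependent thresholds and non-normal observations are also outside the scope of our results.

## Appendix A. Notation and Review of Gaussian Tools

Constants $c,C>0$ may change from line to line. In Appendices B and C they depend only on $d$ and $\bar\rho$. We write $|\cdot|$ for the Euclidean norm and $\mathrm{pr}_W$ for orthogonal projection onto a subspace $W$.

Choose unit vectors $u_j\in\mathbb R^p$ with $\langle u_j,u_k\rangle=\sigma_{jk}$. Let $G$ be an $n\times p$ matrix of independent standard normal variables, and put $\nu=n-1$. After an orthogonal transformation of the sample, we may take
$$t_j=f_j(Gu_j),\qquad f_j(y)=1\Big\{\nu(y_1+\sqrt n\mu_j)^2>q^2\sum_{i\ge2}y_i^2\Big\}. \tag{6}$$
Let $Y\sim N(0,I_n)$. Replacing $Y$ by $\beta Y$ in $f_j$ amounts to replacing $\mu_j$ by $\mu_j/\beta$. Since power increases with $|\mu_j|$,
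$$Ef_j(\beta Y)\le\xi_j\qquad(\beta\ge1). \tag{7}$$

Norms and inner products of functions on $\mathbb R^n$ refer to the law of $Y$. Let $\Pi_k$ be the projection onto the span of the Hermite polynomials of total degree $k$, and let $\mathcal M_z=\sum_kz^k\Pi_k$. We use four known facts. For the first three, see Janson (1997, Chapters 4 and 5).

**(F1)** For unit vectors $u,v$,
$$E\{(\Pi_kf)(Gu)\,(\Pi_lg)(Gv)\}=1(k=l)\langle u,v\rangle^k\langle\Pi_kf,\Pi_kg\rangle.$$
If $\mathrm{pr}_Wu=\tau v$, then $E\{f(Gu)\mid Gw,\ w\in W\}=(\mathcal M_\tau f)(Gv)$.

**(F2)** (Hypercontractivity.) For $0\le z\le1$, $\|\mathcal M_zf\|_2\le\|f\|_{1+z^2}$. A polynomial $g$ of degree at most $k$ in Gaussian variables satisfies $\|g\|_s\le(s-1)^{k/2}\|g\|_2$ for $s\ge2$.

**(F3)** (Mehler's formula.) The kernel of $\Pi_k$ with respect to the law of $Y$ is the coefficient of $z^k$ in
$$\mathcal K_z(x,y)=(1-z^2)^{-n/2}\exp\Big\{\frac{2z\langle x,y\rangle-z^2(|x|^2+|y|^2)}{2(1-z^2)}\Big\},\qquad|z|<1.$$

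**(F4)** (Chen et al., 2015, Theorem 1.) If the Gram matrix of unit vectors $v_i$ has largest eigenvalue at most $\Lambda$, then $E\prod_ig_i(Gv_i)\le\prod_i\|g_i\|_\Lambda$ for nonnegative $g_i$.

Call a family of unit vectors *$\eta$-regular* if the eigenvalues of its Gram matrix lie in $[e^{-\eta},e^\eta]$. Every subfamily, including the empty one, is then $\eta$-regular.

## Appendix B. Lemmas

We split $R-\lambda$ into Hermite components of low and high degree, as in Breuer and Major (1983). The high-degree part is controlled by conditioning, in the spirit of the use of Gebelein's inequality by Nourdin et al. (2019). Lemma 1 keeps every estimate proportional to the rejection probabilities. Lemmas 2 and 3 count the tuples of tests that contribute.

**Lemma 1.** *There are functions $h_1,\dots,h_p\ge0$ on $\mathbb R^n$ such that*
$$|\Pi_kf_j|\le(4dL)^k\xi_jh_j\qquad(k\ge0), \tag{8}$$
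*and the following holds. Let $A$ and $B$ be disjoint sets of size at most $d$. Let $v_i$, $i\in A\cup B$, be unit vectors such that $(v_i)_{i\in A}$ is $\eta$-regular. Then, for any indices $j_i$,*
$$E\Big\{\prod_{i\in A}f_{j_i}(Gv_i)\prod_{i\in B}h_{j_i}(Gv_i)\Big\}\le Ce^{d\eta L}\prod_{i\in A}\xi_{j_i}. \tag{9}$$

*Proof. Case 1: $L=\log(e/t)$.* Here $\xi_j\ge e^{-L}$. We begin with the usual level-$k$ argument (O'Donnell, 2014, Chapter 9). By (F2) with $z=L^{-1/2}$,
$$\|\Pi_kf_j\|_2\le L^{k/2}\xi_j^{L/(L+1)}\le eL^{k/2}\xi_j.$$
With $s=2dL$, (F2) then gives $\|\Pi_kf_j\|_s\le e(\sqrt{2d}\,L)^k\xi_j$. So
$$h_j=\xi_j^{-1}\sum_{k\ge0}(4dL)^{-k}|\Pi_kf_j|$$
satisfies (8) and $\|h_j\|_s\le2e$. By Hölder's inequality and (F4), the left side of (9) is at most
$$(2e)^d\prod_{i\in A}\xi_{j_i}^{\,e^{-\eta}\{1-1/(2L)\}}.$$
The exponent is at least $1-\eta-1/(2L)$. Hence the $i$th factor is at most $e^{\eta L+1/2}\xi_{j_i}$, which proves (9).

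*Case 2: $L=n$.* Let $\alpha=1/(4dn)$. For complex $z$ with $|z|=\alpha$,
$$|\mathcal K_z(x,y)|\le(1-\alpha^2)^{-n/2}\exp\Big\{\frac{\alpha(|x|^2+|y|^2)}{2(1-\alpha)}\Big\}\le2e^{\alpha|x|^2+\alpha|y|^2}.$$
By a change of scale and (7),
$$E\{e^{\alpha|Y|^2}f_j(Y)\}=(1-2\alpha)^{-n/2}Ef_j\big(Y/\sqrt{1-2\alpha}\big)\le2\xi_j.$$
Cauchy's coefficient estimate and (F3) now give (8) with $h_j(x)=4e^{\alpha|x|^2}$.

Let $W$ be the span of all the $v_i$, so that $\dim W\le2d$. With $\|\cdot\|_F$ the Frobenius norm,
$$\prod_{i\in B}h_{j_i}(Gv_i)\le4^d\exp\{\|G\,\mathrm{pr}_W\|_F^2/(4n)\}.$$
Absorb the exponential into the Gaussian density of $G\,\mathrm{pr}_W$. This rescales that matrix by $\beta=\{1-1/(2n)\}^{-1/2}$ and produces a factor $\beta^{n\dim W}\le2^d$. Thus the left side of (9) is at most $8^dE\prod_{i\in A}f_{j_i}(\beta Gv_i)$.

By regularity, the joint density of $(Gv_i)_{i\in A}$ is at most $e^{d\eta n}$ times that of independent $N(0,e^\eta I_n)$ vectors. Applying (7) with scale $\beta e^{\eta/2}$ proves (9). ∎

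**Lemma 2.** *There is a constant $C_0=C_0(d,\bar\rho)$ with the following property. To each list of fewer than $d$ indices one can assign a set of at most $C_0N_\rho$ indices, said to be tied to the list. For every $(j_1,\dots,j_d)$, the vectors $u_{j_i}$ for which $j_i$ is not tied to $(j_1,\dots,j_{i-1})$ form a $C_0\rho$-regular family.*

*Proof.* Suppose $\rho\le1/(2d)$. Call $j$ tied if $|\sigma_{jk}|>\rho$ for some $k$ in the list. At most $dN_\rho$ indices are tied. By Gershgorin's theorem, the Gram matrix of the untied vectors has eigenvalues in $[1-d\rho,1+d\rho]\subset[e^{-2d\rho},e^{2d\rho}]$.

Suppose $\rho>1/(2d)$, and let $\zeta=(1-\bar\rho)^{1/2}/4$. Call $j$ tied if $u_j$ is within distance $\zeta$ of the span $W$ of the listed vectors. Cover the unit ball of $W$ by at most $(3/\zeta)^d$ balls of radius $\zeta$. Two tied vectors whose projections lie in the same ball are within distance $4\zeta$, so their inner product is at least $1-8\zeta^2>\rho$. Hence at most $(3/\zeta)^dN_\rho$ indices are tied.

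By Gram–Schmidt, the Gram determinant of the untied vectors is at least $\zeta^{2d}$. The eigenvalues are at most $d$, so they lie in $[\zeta^{2d}d^{-d},d]$. Since $\rho>1/(2d)$, this is $C_0\rho$-regularity for $C_0$ large enough. ∎

For $\mathbf j=(j_1,\dots,j_d)\in\{1,\dots,p\}^d$, let $W_i=\mathrm{span}(u_{j_l}:l\ne i)$ and define
$$\tau(\mathbf j)=\min_i|\mathrm{pr}_{W_i}u_{j_i}|,\qquad \omega(\mathbf j)=\min\Big\{\prod_{i\in I}\xi_{j_i}:\ (u_{j_i})_{i\in I}\text{ is }C_0\rho\text{-regular}\Big\}.$$
Both are invariant under permutations of $\mathbf j$. Put $D=(Q+N_\rho\lambda+N_\rho^2)^{1/2}$.

**Lemma 3.** *For $0<x\le1$,*
$$\sum_{\mathbf j:\,\tau(\mathbf j)\ge x}\omega(\mathbf j)\le Cx^{-2d}\min(D,\,Q^{1/2}/t)^d.$$

*Proof.* Let $\varepsilon=x/(2d)$ and suppose $\tau(\mathbf j)\ge x$. We claim that all entries of $\mathbf j$ can be listed, in some order, by steps of two kinds. Here $W$ is the span of the vectors already listed.

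- A *single step* appends an entry $j$ with $|\mathrm{pr}_Wu_j|\ge\varepsilon$.
- A *double step* appends two entries $j,k$ with $|\sigma_{jk}|\ge\varepsilon$.

Suppose that vectors $v_1,\dots,v_l$ remain and neither step is possible. Any $y$ in the span of $W,v_2,\dots,v_l$ can be written as $a_0v_0+\sum_{i\ge2}a_iv_i$, where $v_0$ is a unit vector of $W$; omit this term if $W=\{0\}$. The vectors $v_0,v_1,\dots,v_l$ have pairwise inner products below $\varepsilon\le1/(2d)$ in absolute value. Therefore $|y|^2\ge\frac12\sum a_i^2$, and
$$|\langle y,v_1\rangle|\le\varepsilon\sum|a_i|\le\varepsilon\sqrt{2d}\,|y|.$$
This gives $\tau(\mathbf j)\le\varepsilon\sqrt{2d}<x$, a contradiction. The claim follows.

There are at most $d!\,2^d$ choices of the order and the pattern of steps. Fix one. Give an entry $j$ weight $1$ if it is tied to its predecessors, and weight $\xi_j$ otherwise. By Lemma 2, $\omega(\mathbf j)$ is at most the product of the weights. We now bound the total weight available at each step, uniformly in the earlier entries.

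Let $H=\sum_j\xi_ju_ju_j^T$. Then $\|H\|_F^2=\sum_{j,k}\xi_j\xi_k\sigma_{jk}^2\le Q$. A single step has total weight at most
$$\varepsilon^{-2}\,\mathrm{tr}(\mathrm{pr}_WH)+C_0N_\rho\le\varepsilon^{-2}\sqrt{dQ}+C_0N_\rho\le C\varepsilon^{-2}D.$$
In a double step, pairs of untied entries have total weight at most $Q/\varepsilon$. Pairs with a tied entry have total weight at most $2C_0N_\rho(\lambda+C_0N_\rho)$. Together these are at most $C\varepsilon^{-1}D^2$.

Summing over the entries from the last step to the first gives $C\varepsilon^{-2d}D^d$. For the other bound, use $\omega(\mathbf j)\le1\le t^{-d}\prod_i\xi_{j_i}$ and repeat the summation with weight $\xi_j$ for every entry. The terms containing $N_\rho$ then disappear. ∎

**Lemma 4.** *Let $K=2d+1$ and $g_j=f_j-\sum_{k<K}\Pi_kf_j$. For every $\mathbf j$,*
$$\Big|E\prod_{i=1}^dg_{j_i}(Gu_{j_i})\Big|\le CL^Ce^{C\rho L}\,\tau(\mathbf j)^K\omega(\mathbf j).$$

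*Proof.* By (8),
$$|g_j|\le f_j+CL^K\xi_jh_j. \tag{10}$$
Write $\tau=\tau(\mathbf j)$, and suppose the minimum is attained at $i=1$. If $\tau=0$, the first factor is centered and independent of the others, so the expectation vanishes.

If $0<\tau\le1/(8dL)$, condition on $(Gw)_{w\in W_1}$. By (F1), this replaces the first factor by $(\mathcal M_\tau g_{j_1})(Gv)$ for some unit vector $v$. By (8),
$$|\mathcal M_\tau g_{j_1}|\le\sum_{k\ge K}(4dL\tau)^k\xi_{j_1}h_{j_1}\le2(4dL\tau)^K\xi_{j_1}h_{j_1}.$$
Bound the other factors by (10). If instead $\tau>1/(8dL)$, bound all factors by (10) and use $1\le(8dL\tau)^K$.

In both cases, expanding the product gives at most $2^d$ terms. Each is bounded by
$$CL^C\tau^K\prod_{i\notin J}\xi_{j_i}\cdot E\Big\{\prod_{i\in J}f_{j_i}(Gu_{j_i})\prod_{i\notin J}h_{j_i}(Gv_i)\Big\}$$
for some $J\subset\{1,\dots,d\}$ and some unit vectors $v_i$.

Let $I$ attain the minimum defining $\omega(\mathbf j)$. Bound $f_{j_i}$ by $1$ for $i\in J\setminus I$, and apply (9) with $A=J\cap I$, $B=J^c$ and $\eta=C_0\rho$. The resulting product of the $\xi_{j_i}$ runs over $J^c\cup(J\cap I)$. This set contains $I$, so the product is at most $\omega(\mathbf j)$. ∎

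## Appendix C. Proof of Theorem 1

Write $R-\lambda=R'+R''$, where
$$R'=\sum_j\sum_{k=1}^{K-1}(\Pi_kf_j)(Gu_j),\qquad R''=\sum_jg_j(Gu_j).$$
Taking $A=\emptyset$ in (9) gives $\|h_j\|_2\le C$. By (F2), (F1) and (8),
$$\|R'\|_d^2\le C\|R'\|_2^2=C\sum_{k=1}^{K-1}\sum_{j,l}\sigma_{jl}^k\langle\Pi_kf_j,\Pi_kf_l\rangle\le CL^{2K}Q.$$
Expand $E\{(R'')^d\}$ as a sum over $\mathbf j$, and group the tuples according to $2^{-i-1}<\tau(\mathbf j)\le2^{-i}$. Lemmas 3 and 4 give
$$E\{(R'')^d\}\le CL^Ce^{C\rho L}\min(D,Q^{1/2}/t)^d\sum_{i\ge0}2^{-iK}2^{2d(i+1)}.$$
The series converges because $K=2d+1$. This proves the first bound in (3). The second follows by applying the same estimates with $\rho=0$. ∎

## Appendix D. Proof of Theorem 2 and Corollary 1

Let $F=\mathrm{FDP}(t)-\lambda_0/\lambda$ and $U=1-R/\lambda$. Then $|F|\le1$ and
$$m=F(1-U), \tag{11}$$
including when $R=0$. Iterating $F=m+FU$ shows that $r_k=FU^k$.

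Fix $\varepsilon\in(0,\delta/4)$ and an even integer $d\ge\max\{ka,\kappa a/(2\varepsilon)\}$. Conditions (C1) and (C2) give $D=O(\lambda^{1-\delta/2})$. Let $C$ be the constant in (3). By (C3), eventually
$$C(\rho L+\log L)\le\varepsilon\log\lambda, \tag{12}$$
so $\|U\|_d=O(\lambda^{-\delta/2+\varepsilon})$. In case (a) the same estimate follows from the second bound in (3), since $L^C/t=\lambda^{o(1)}$.

Put $x=\lambda^{-\delta/2+2\varepsilon}$, which is eventually below $1/2$. On $\{|U|\le x\}$, (11) gives $|r_k|\le2|m|x^k$. On the complement, $|r_k|^a\le|U|^{ka}\le x^{ka}(|U|/x)^d$. Hence
$$E|r_k|^a\le x^{ka}\{2^aE|m|^a+O(\lambda^{-\varepsilon d})\}.$$
By (C4), $E|m|^a\ge\lambda^{-\kappa a/2}\ge\lambda^{-\varepsilon d}$. Thus $\|r_k\|_a=O(x^k\|m\|_a)$, and (4) follows because $\varepsilon$ is arbitrary.

For (b), take $k=1$, $a=2$ and $\varepsilon=\delta/8$. Then (12) holds with $c_0=\varepsilon/C$, and the same argument applies.

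Finally, $V_1(t)$ and $V_2(t)$ are the diagonal and off-diagonal parts of $\mathrm{Var}(m)$. The standard deviations of $\mathrm{FDP}(t)$ and $m$ differ by at most $\|r_1\|_2$, which proves Corollary 1. ∎

## Appendix E. Proof of Proposition 1 and Corollary 2

Here constants may also depend on $\limsup t$. Put $b=q^2/(q^2+\nu)$. The normal tail function is convex on $[0,\infty)$ and $E\hat\sigma_j\le1$. By Jensen's inequality, $q$ is therefore at least the upper $t/2$ quantile of $N(0,1)$.

**Case (i).** We apply the Cramér–Rao inequality to a rescaling of the sample variances.

The statistic $B=T_j^2/(T_j^2+\nu)$ is a Poisson mixture of $\mathrm{Beta}(k+\frac12,\frac\nu2)$ laws, $k\ge0$. Its density relative to the null law is thus $\psi(x)=\sum_ka_kx^k$, with $a_k\ge0$ and $a_0\le1$. The test rejects when $B>b$. Viewed as a function of $t$, its power has derivative $\xi_j'=\psi(b)$.

Write $E_0$ for expectation under the null law. For $k\ge1$ and $b\le x\le1$ we have $x^k-b^k\ge x^k(x-b)$. Since increasing functions of one random variable are positively correlated,
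$$\begin{aligned}\xi_j-t\xi_j'&=E_0\{\psi(B)-\psi(b);\,B>b\}\\&\ge E_0[\{\psi(B)-a_0\}(B-b);\,B>b]\\&\ge(\xi_j-t)\,E_0(B-b\mid B>b).\end{aligned}$$
The null density of $B$ is at most $C\sqrt n\{x(1-x)\}^{-1/2}$. So an interval of length $ct^2/n$ has null probability at most $t/2$ when $c$ is small. It follows that
$$\xi_j-t\xi_j'\ge c(\xi_j-t)t^2/n. \tag{13}$$

Now multiply rows $2,\dots,n$ of $G$ by a parameter $\beta$, keeping $q$ and the coefficients of $m$ fixed. The Fisher information at $\beta=1$ is $2\nu p$. Each $T_j$ becomes $T_j/\beta$, so the tests behave as $t$-tests with critical value $\beta q$. Their level $t(\beta)$ satisfies $|t'(1)|=2q\varphi_\nu(q)$, where $\varphi_\nu$ is Student's density.

For $y\ge1$,
$$\varphi_\nu(yq)/\varphi_\nu(q)=\{1+b(y^2-1)\}^{-n/2}\le\{1+nb(y^2-1)/2\}^{-1},$$
and $nb\ge\min(1,q^2)\ge c$. Integrating over $y\geq1$ gives $t\le C|t'(1)|$. Also,
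$$\frac{d}{d\beta}E_\beta(m)\Big|_{\beta=1}=\frac{t'(1)}{t}\,\frac{\lambda_0}{\lambda^2}\sum_{j\in\mathcal H_1}(\xi_j-t\xi_j').$$
The Cramér–Rao inequality and (13) therefore give
$$\mathrm{Var}(m)\ge\frac{c\,\lambda_0^2t^4}{\lambda^4n^3p}\Big\{\sum_{j\in\mathcal H_1}(\xi_j-t)\Big\}^2 .$$
As $t\ge\lambda_0/p$, the right side is at least $\lambda^{-O(1)}$.

**Case (ii).** Fix $\beta>1$ with $\beta\bar\rho<1$, and let $\ell=\lceil3\log\lambda/\log\beta\rceil$. Let $V^*$ and $S^*$ be the parts of $V$ and $S$ of Hermite degree greater than $\ell$. By orthogonality,
$$\lambda^4\mathrm{Var}(m)\ge\lambda_1^2\|V^*\|_2^2-2\lambda_0\lambda_1|E(V^*S^*)|. \tag{14}$$

Let $f$ be the function in (6) for a null hypothesis. We bound its high-degree part by the rotation argument of Kindler and O'Donnell (2012). Put $Y_\theta=Y\cos\theta+Y'\sin\theta$, where $Y'$ is an independent copy of $Y$. Divide $[0,\pi/2]$ into $3\ell$ arcs of length $\theta=\pi/(6\ell)$. A union bound gives
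$$2t(1-t)\le3\ell\,P\{f(Y_0)\ne f(Y_\theta)\}=6\ell\sum_{k\ge1}(1-\cos^k\theta)\|\Pi_kf\|_2^2.$$
Since $1-\cos^k\theta\le k\theta^2/2$, the terms with $k\le\ell$ contribute at most $(\pi^2/12)\,t(1-t)$ to the right side. Hence $\sum_{k>\ell}\|\Pi_kf\|_2^2\ge t(1-t)/(6\ell)$.

The function $f$ is even, so only even degrees occur. By (F1), all covariances between the summands of $V^*$ are nonnegative. Thus $\|V^*\|_2^2\ge c\lambda_0/\ell$.

Two unit vectors with inner product $\beta\rho$ are $C\rho$-regular. So (F1) and (9) give
$$\sum_k(\beta\rho)^k\|\Pi_kf_j\|_2^2\le Ce^{C\rho L}\xi_j^2.$$
Correlations between nulls and alternatives are at most $\rho$ in absolute value. By (F1) and the Cauchy–Schwarz inequality,
$$|E(V^*S^*)|\le C\beta^{-\ell}e^{C\rho L}\lambda_0\lambda_1\le\lambda^{-2+o(1)}\lambda_1.$$
Substituting in (14) yields $\mathrm{Var}(m)\ge c\lambda_0\lambda_1^2/(\lambda^4\log\lambda)$, which proves (C4). ∎

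**Corollary 2.** In (a), take $\rho=\bar\rho$. Then $N_\rho=1$ and $L\le n$, so (C2) and (C3) hold, and case (ii) gives (C4). In (b) we have $tp\le\lambda\le p$. Hence (1) gives (C1), case (i) gives (C4), and Theorem 2(a) applies. ∎

## Appendix F. Proof of Theorem 3

**Joint rejection of two nulls.** Let $t^2\Theta(x)$ be the probability that two null tests with correlation $x\in[0,1]$ both reject. We first show that, for an absolute constant $c>0$,
$$\Theta(x)\ge ce^{cxL}\qquad(t\le1/2). \tag{15}$$
A null test rejects when $Y_1^2>b|Y|^2$. This event is independent of $|Y|$ and symmetric in the sign of $Y_1$. Put $y=(\nu b)^{1/2}$. Then
$$P\{Y_1\ge y\mid f(Y)=1\}\ge\tfrac12P(\chi_n^2\ge n-1)\ge c.$$
Also $y^2\ge\min(\nu,q^2)/2\ge cL$, by the comparison of $q$ with the normal quantile.

Let $Z=\sqrt x\,Y+\sqrt{1-x}\,Y'$ and $A=\{Z_1\ge\sqrt x\,y\}$. Then $P(A)\le e^{-xy^2/2}$. Restricting to $\{Y_1\geq y,\ Y_1'\ge0\}$ gives $E\{f(Y)1_A\}\ge ct$. By (F1) and the Cauchy–Schwarz inequality,
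$$t^2\Theta(x)=E\big[E\{f(Y)\mid Z\}^2\big]\ge\frac{[E\{f(Y)1_A\}]^2}{P(A)}\ge c^2t^2e^{xy^2/2}.$$
This proves (15).

**A block model.** For $t<1/2$, take $p_0=\lceil M/t\rceil$ nulls and $4M$ alternatives of power $1/2$. For $\alpha\in[M^{-1/2},1]$, give one block of $\lceil\alpha p_0\rceil$ nulls the common correlation $x$. Set all other correlations to zero. Then $\lambda_0\sim M$ and $\lambda_1=2M$, and
$$Q/\lambda^2\le C(M^{-1}+x\alpha^2),\qquad\mathrm{Var}(m)\ge c\alpha^2\{\Theta(x)-1\}. \tag{16}$$

By (11), $|F|\le\min(1,|m|+|U|)$. Let $V_B$ be the number of rejections in the block, and let $V_O=V-V_B$. Then
$$F^2\le C\,\frac{|V_B-EV_B|}{\lambda}+C\,\frac{(V_O-EV_O)^2+(S-\lambda_1)^2}{\lambda^2}.$$
Both $V_O$ and $S$ are sums of independent indicators, and $EV_B\le C\alpha M$. Therefore
$$\mathrm{Var}\{\mathrm{FDP}(t)\}\le C(\alpha+M^{-1}). \tag{17}$$

**Part (a).** Since $L\to\infty$, we have $t\to0$. There is $c_1>0$ such that every large $M$ falls in one of two cases.

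- Suppose $\rho L\ge c_1\log M$. By (15), $\Theta(\rho)\ge M^{3\gamma}$ for a fixed $\gamma\in(0,1/4]$. Take $x=\rho$ and $\alpha=M^{-2\gamma}$. By (16), (C1) holds with $\delta=4\gamma$, and $\mathrm{Var}(m)\ge cM^{-\gamma}$. By (17), $\mathrm{Var}\{\mathrm{FDP}(t)\}\le CM^{-2\gamma}$. If $\rho L\ge C_*\log M$ with $C_*$ large enough, we may take $\gamma=1/4$.
- Suppose $L\ge M^{c_1}$. Take $\alpha=1$ and $x=\min(\rho,L^{-1/2})$. Then (C1) holds with $\delta=\min(1,c_1/2)$. Since $xL\to\infty$, (15) and (16) give $\mathrm{Var}(m)\to\infty$, whereas FDP is bounded.

In both cases $N_\rho=1$, (C4) holds with $\kappa=1$, and (5) follows.

**Part (b).** For (C2), use the block model with $n=2$, $t=M^{-3/4}$, $x=1$ and $\alpha=M^{-1/2}$. Here $\Theta(1)=1/t$. Conditions (C1), (C3) and (C4) hold, and (16) and (17) give (5).

For (C4), fix $n=2$ and $t$, and take $M$ independent null variables. Pair each with an alternative obtained by adding a constant $\mu>0$ to the same variable. Conditions (C1)–(C3) hold uniformly in $\mu$. For fixed $M$, letting $\mu\to0$ gives $\mathrm{Var}(m)\to0$, while
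$$E(r^2)\ge(\lambda_0/\lambda)^2P(R=0)\to(1-t)^M/4.$$
So (2) fails if $\mu$ tends to zero fast enough with $M$.

**Part (c).** Fix $n$ and $t$. Take $M$ null variables and $M$ variables with mean $1$, all independent, and repeat each $\lceil M^{1/\delta-1}\rceil$ times. Then $M\asymp\lambda^\delta$, $Q\asymp\lambda^2/M$, $N_0\asymp\lambda/M$ and $\|m\|_a\asymp M^{-1/2}$. Hence (C1)–(C4) hold with $\rho=0$.

By the central limit theorem and (11), $\sqrt M(F,U)$ converges in law to a normal vector with nondegenerate coordinates. Since $r_k=FU^k$, Fatou's lemma gives
$$\|r_k\|_a\ge cM^{-(k+1)/2}\ge c\lambda^{-k\delta/2}\|m\|_a.\qquad∎$$
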